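# THE EXACT LAGRANGIAN BOUND FOR ONE-MACHINE ASSEMBLY SCHEDULING IS EXPTIME-COMPLETE

Claude

*Autonomous unpublished manuscript*

## Section 1. Introduction and Review of the Literature.

In this paper we determine the complexity of the bound obtained by putting prices on machine time in a job shop. Joneja and Roundy formulate the weighted tardiness problem in continuous time and dualize the machine capacities. When the precedence network is a forest, they solve the remaining subproblem by a network flow algorithm whose running time does not depend on the number of time periods. They improve the prices by subgradient steps, thinning out the discontinuities as they go.

It is natural to ask whether the best such bound can also be computed without paying for every period. This bound is the value of the time-indexed linear program. The question is whether it can be found in polynomial time when processing times are written in binary.

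We prove that it cannot. Deciding whether the bound is at most a given integer is EXPTIME-complete, so no unproven hypothesis such as P ≠ NP is needed. The result holds in a very small corner of the model:

- There is one machine, there are no release dates, and all due dates are zero.
- Each product is either one operation, or two parts followed by one assembly operation.
- The weight of a product is its total processing time.

On these instances the scheduling problem itself is trivial. Running the products one after another, in any order, is optimal. Thus the optimum of the integer program has a closed formula, while its standard relaxation is provably intractable. Three operations per product is the smallest number for which this can happen on one machine with zero due dates.

The difficulty lies in exactness. We also show that if the average load may exceed each capacity by $\epsilon$, then the relaxation can be solved, and prices found, in time polynomial in the input length and $1/\epsilon$. This second result holds for arbitrary due dates, machine types and acyclic precedence networks.

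### Review of the Literature.

Pricing machine time goes back to Fisher (1973), and Roundy et al (1991) used the prices to guide sequencing decisions. The strong form of the precedence constraints used here appears in Christofides et al (1987). For fixed prices the discrete-time subproblem is a minimum cut problem (Chang and Edmonds (1985), Möhring et al (2003)).

The time-indexed relaxation is known to be strong (Dyer and Wolsey (1990)), and much work has gone into coping with its size. Van den Akker et al (2000) use column generation, and Hall et al (1997) group the periods into intervals. Goemans et al (2002) solve a weaker, preemptive relaxation without precedence constraints in $O(n\log n)$ time. We have not found a published determination of the complexity of the relaxation studied here. The integer problem with one machine, zero due dates and tree precedence constraints has long been known to be polynomial (Horn (1972), Adolphson and Hu (1973)).

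Průša and Werner (2019) show that several compact relaxations are as hard as general linear programming, which is a polynomial problem. Succinct or periodic descriptions are known to raise complexity (Orlin (1985), Papadimitriou and Yannakakis (1986)). In those settings the input can prescribe what happens at each position. Our instances contain only lengths of operations, and any product may be placed anywhere in the horizon.

We reduce from the countdown games of Jurdziński et al (2008). The use of weights to penalize waiting along precedence arcs resembles a device of Lawler (1978). Our algorithm adapts the multiplicative weights method (Plotkin et al (1995), Arora et al (2012)).

### Overview of the Paper.

Section 2 defines the relaxation. Section 3 derives an elementary lower bound on it, and shows that this bound is attained exactly when an interval has a certain fractional tiling. Section 4 proves that the tiling question is EXPTIME-complete. Section 5 gives the algorithm, and Section 6 discusses what remains open. The appendix translates countdown games into the form used in Section 4.

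## Section 2. Problem Formulation and Preliminaries.

An instance has a set $\mathcal N$ of $n$ operations and an acyclic set $\mathcal E$ of precedence arcs. Operation $k$ needs $p_k\ge1$ units of time on a machine of type $m_k$, and there are $N(m)\ge 1$ machines of type $m$. Each operation in the set $\mathcal F$ of operations without successors has a weight $w_k\ge0$ and a due date $d_k\ge0$. Let $H=\sum_kp_k$. All operations must finish by a horizon $T\ge H$. All data are integers written in binary.

A *plan* is a vector of start times $0\le S_k\le T-p_k$ with $S_l\ge S_k+p_k$ for all $(k,l)\in\mathcal E$. With $C_k=S_k+p_k$, its cost is $\sum_{k\in\mathcal F}w_k\max(0,C_k-d_k)$. A *schedule* is a plan that also respects the machine capacities.

In the relaxation each $S_k$ is a random variable on $[0,T-p_k]$, and $z(k,t)=\Pr(S_k<t)$.

$$
\begin{aligned}
\text{(RJSP)}\quad \min:\quad&\sum_{k\in\mathcal F}w_k\,\mathrm E\max(0,C_k-d_k)\\
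\text{st:}\quad&z(l,t)\le z(k,t-p_k)&&\forall\ (k,l)\in\mathcal E,\ \forall\ t,&&(1)\\
&\sum_{k:\,m_k=m}[z(k,t)-z(k,t-p_k)]\le N(m)&&\forall\ m,\ \forall\ t.&&(2)
\end{aligned}
$$

This is problem (JSP) of Joneja and Roundy with the integrality of $z$ dropped and completion by $T$ required.

Replacing each $S_k$ by $\lfloor S_k\rfloor$ does not increase the cost and does not change $z$ at integer times. Afterwards $z(k,t)=z(k,\lceil t\rceil)$, so (1) and (2) still hold. We therefore take all start times to be integers. Problem (RJSP) is then the time-indexed linear program, with $O(nT)$ variables. Its optimum is attained and can be computed in exponential time.

We call $[t,t+1)$ *slot* $t$. Constraint (2) says that the *load*

$$\ell(m,t)=\sum_{k:\,m_k=m}\Pr(S_k\le t<C_k)$$

is at most $N(m)$ in every slot.

**Notation**

$H$ : The total processing time.

$Z$ : The least cost of a schedule.

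$V$ : The optimal value of (RJSP).

$\ell_S(m,t)$ : The load produced by the plan $S$.

$\lambda(m,t)$ : The price of slot $t$ on a machine of type $m$.

$(f;a,b)$ : A product with parts of lengths $a,b$ and an assembly operation of length $f$.

## Section 3. Duality and Tilings.

Given distributions that satisfy (1), draw every $S_k$ at the same random quantile. The result is always a plan. Hence the solutions of (1) are exactly the marginals of mixtures of plans. For $\lambda\ge0$ define

$$L(\lambda)=\min_{\text{plans }S}\Big\{\text{cost}(S)+\sum_{m,t}\lambda(m,t)[\ell_S(m,t)-N(m)]\Big\}.\tag{3}$$

Linear programming duality gives $V=\max_{\lambda\ge0}L(\lambda)$. So $V$ is the best Lagrangian bound.

In the rest of this section and in Section 4 there is one machine and all due dates are zero. We use two families of valid inequalities. The first is classical (see Queyranne (1993)). For $\mathcal A\subseteq\mathcal N$ with total processing time $p(\mathcal A)$,

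$$\sum_{k\in\mathcal A}p_k\,\mathrm EC_k\ \ge\ \tfrac12\Big(p(\mathcal A)^2+\sum_{k\in\mathcal A}p_k^2\Big).\tag{4}$$

To see this, let $\ell_{\mathcal A}(t)$ be the load due to $\mathcal A$. It lies in $[0,1]$ and sums to $p(\mathcal A)$, and

$$\sum_{k\in\mathcal A}p_k(\mathrm EC_k-p_k/2)=\sum_t(t+\tfrac12)\ell_{\mathcal A}(t).$$

So (4) holds, with equality if and only if $\ell_{\mathcal A}=1$ in slots $0,\dots,p(\mathcal A)-1$.

Second, (1) says that $S_l$ stochastically dominates $C_k$. Therefore

$$\mathrm EC_l-\mathrm EC_k\ge p_l\qquad\forall\ (k,l)\in\mathcal E,\tag{5}$$

with equality if and only if $C_k$ and $S_l$ have the same distribution.

These inequalities settle the case of serial routes, by the ratio rule of Smith (1956).

**Lemma 1.** *With one machine and zero due dates, if the precedence network consists of disjoint paths then $V=Z$.*

**Proof.** Let $k^*$ be the last operation on the path of $k$. Let $\rho_k$ be $w_{k^*}$ divided by the total processing time of that path. The cost equals

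$$\sum_k\rho_kp_k\mathrm EC_k+\sum_k\rho_kp_k(\mathrm EC_{k^*}-\mathrm EC_k).$$

The first sum is a non-negative combination of left sides of (4), for sets $\{k:\rho_k\ge\rho\}$. The second is a non-negative combination of left sides of (5). All of these are tight when the paths are run one after another in order of non-increasing ratio. □

In an *assembly instance*, each product $j$ is either a single operation or a triple $(f_j;a_j,b_j)$ in which both parts precede the assembly. The weight of its last operation is its total processing time $v_j$. For a single operation put $a_j=b_j=0$.

We associate a *tile* with each product, and call $v_j$ its *volume*. A single operation of length $f$ gives a *plain* tile, which covers $[s,s+f)$ when placed at the integer $s$. A triple gives a *compound* tile, which when placed at $s$ covers each of

$$[s,s+f),\qquad[s+f,s+f+a),\qquad[s+f,s+f+b)$$

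once. Overlaps count with multiplicity. A *tiling* distributes a total mass of one for each tile over its possible placements, so that every slot of $[0,H)$ is covered with mass one and nothing else is covered.

**Theorem 1 (A Lower Bound and Its Tightness Condition).** *For an assembly instance and any $T\ge H$,*

$$Z=\tfrac12\Big(H^2+\sum_jv_j^2\Big)\qquad\text{and}\qquad V\ \ge\ V_0:=Z-\sum_ja_jb_j .$$

*Moreover $V=V_0$ if and only if there is a tiling.*

**Proof.** Number the products of a schedule in order of completion. Product $j$ finishes no earlier than $v_1+\dots+v_j$, with equality if the products are run consecutively. Hence $Z=\sum_{i\le j}v_iv_j$, which does not depend on the order.

The cost of a solution of (RJSP) is

$$\sum_kp_k\mathrm EC_k+\sum_{(k,l)\in\mathcal E}p_k(\mathrm EC_l-\mathrm EC_k).$$

By (4) and (5) this is at least $\frac12(H^2+\sum_kp_k^2)+\sum_{(k,l)\in\mathcal E}p_kp_l=V_0$. Equality holds exactly when the load is one throughout $[0,H)$ and the completion time of each part has the same distribution as the start time of its assembly.

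Given such a solution, place tile $j$ at $s$ with the probability that product $j$ finishes at $H-s$. The resulting cover is the mirror image of the load, so it is a tiling. Conversely, the mirror image of a tiling is such a solution. □

For example, take the product $(1;1,1)$ and a single operation of length one, so that $H=4$ and $Z=13$. Run each part in slots 0 and 2 with probability one half each. Run the assembly and the single operation in slots 1 and 3 with probability one half each. Every load is one and the cost is $12=V_0$.

It is convenient to describe a tiling by the points at which the cover changes. A plain tile at $s$ has an *entry* at $s$ and an *exit* at $s+f$. A compound tile at $s$ has entries at $s$ and $s+f$, and exits at $s+f+a$ and $s+f+b$. The cover rises by the mass of the placement at each entry and falls by that mass at each exit. The covering condition is therefore

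$$(\text{entry mass at }t)-(\text{exit mass at }t)=\begin{cases}1,&t=0,\\-1,&t=H,\\0,&\text{otherwise.}\end{cases}\tag{6}$$

This is conservation of flow along the time axis, except that a compound tile must draw equal amounts from two different times. We will use this coupling as a logical "and".

## Section 4. The Complexity of (RJSP).

A *countdown game* has a finite set of states and a finite set of moves $(\sigma,e,\sigma')$. The duration $e\ge1$ of a move is an integer written in binary. A position $(\sigma,x)$, with $x\ge0$ an integer, is *winning* if either

- $x=0$, or
- for some $e\le x$ there is a move of duration $e$ from $\sigma$, and $(\sigma',x-e)$ is winning for every move $(\sigma,e,\sigma')$.

Jurdziński et al (2008) prove that it is EXPTIME-complete to decide whether a given position, with $x$ in binary, is winning.

We recast these games as systems of rules. There are *types* $1,\dots,r$, where $r\ge 2$. A *fact* is a pair $F=(\alpha,x)$ consisting of a type and an integer *level* $x\ge0$. We write $F+i=(\alpha,x+i)$. The *code* of $F$ is

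$$\theta(\alpha,x)=Mx+2^{\alpha+1},\qquad M=2^{r+2}.$$

Codes are multiples of four, and they order the facts first by level and then by type.

A *rule* is a triple of facts $(A,B,C)$ with $\theta(A)<\theta(B)<\theta(C)$, where $A$ has level zero and the types of $A$ and $B$ differ. Its *application* with shift $i\ge0$ derives $C+i$ from the *premises* $A+i$ and $B+i$. The *axioms* are $(1,0)$ and $(2,0)$. A fact is *derivable* if it can be obtained from the axioms by finitely many applications.

For any rule $(A,B,C)$ and any facts $A',B'$,

$$\theta(B')-\theta(A')=\theta(B)-\theta(A)\quad\Longrightarrow\quad A'=A+i,\ \ B'=B+i\ \text{ for some }i\ge0.\tag{7}$$

Indeed, each side of the equation is a multiple of $M$ plus a difference of two powers of two. These differences are less than $M/2$ in absolute value, so they are equal, and the multiples of $M$ are equal as well. A non-zero difference of two powers of two determines both powers.

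The next lemma is proven in the appendix.

**Lemma 2.** *From a countdown game and a position one can construct, in polynomial time, a set of rules with a distinguished rule $(A^*,B^*,G)$ such that the following hold.*

*(a) If the position is not winning, then no application of the distinguished rule has two derivable premises.*

*(b) If the position is winning, then finitely many applications can be given weights $y\ge0$ with three properties.*

- *The weights of the applications of any one rule sum to at most one.*
- *The distinguished rule is applied only with shift zero, and with weight $\frac12$.*
- *If each application removes $y$ from each premise and adds $2y$ to its conclusion, then the net change is $-\frac12$ at each axiom, $+1$ at $G$, and zero elsewhere.*

We now build an assembly instance from these rules. Let $q$ be the number of rules. For a rule $(A,B,C)$ put

$$f=\theta(B)-\theta(A),\qquad a=\theta(C)-\theta(B).$$

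Both are positive multiples of four. Let $h$ be the least integer such that $2^h>f+a+2$ for every rule, and let $\Lambda=2^{h+2}$. The tiles are listed in Table 1.

**Table 1: The Tiles**

| Name | Shape | Number |
|---|---|---|
| Seeds | plain, of lengths $\Lambda$ and $\Lambda+2$ | one of each |
| Rule tile | $(f;a,a)$ | one for each rule other than the distinguished rule |
| Split tile | $(f;a,a+1)$ | one, for the distinguished rule |
| Merge tile | $(1;1,1)$ | one |
| Shift tile | $(1;D-1,D)$ | $q+1$ for each $D=2,4,\dots,2^h$ |

The instance has polynomial size. The distance from the first entry of a compound tile to its last exit is less than $\Lambda/2$.

The *time* of a fact $F$ is $2\Lambda-4+\theta(F)$, which is a multiple of four. The axioms have times $2\Lambda$ and $2\Lambda+4$. A rule tile placed at the time of $A+i$ has its entries at the times of $A+i$ and $B+i$, and both of its exits at the time of $C+i$.

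The idea is as follows. The seeds are used up in creating the axioms. After that, the interval can be covered only by carrying out derivations. A successful derivation lets the split tile create two adjacent exits. Only then can the shift tiles be placed, and they are flexible enough to accommodate whatever mass is left over.

**Theorem 2.** *For assembly instances with processing times written in binary, deciding whether $V=V_0$ is EXPTIME-complete. This holds with $T=H$, and the reduction is valid for every $T\ge H$.*

**Proof.** Membership in EXPTIME was noted in Section 2. By Theorem 1 it suffices to show that the tiles of Table 1 admit a tiling if and only if the position is winning.

Suppose first that a tiling is given. In Claims 1 and 2, "placement" means a placement of positive mass. By (6), every entry at a time other than zero is also an exit of some placement.

**Claim 1:** *Every entry of a compound placement exceeds $3\Lambda/2$. Every exit of a seed lies in $\{\Lambda,\Lambda+2,2\Lambda,2\Lambda+2,2\Lambda+4\}$.*

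**Proof of Claim 1:** Choose a compound placement whose first exit $t^*$ is as early as possible. Any entry before $t^*$ is either zero or an exit of a seed. By induction, it is a sum of terms equal to $\Lambda$ or $\Lambda+2$.

The two entries of the chosen placement precede $t^*$ and differ by its value of $f$. This value is less than $\Lambda/2$ and is either one or a multiple of four. If the first entry were less than $2\Lambda$, both entries would lie in $\{0,\Lambda,\Lambda+2\}$. No two of these differ by such an $f$. Hence $t^*>2\Lambda$, and every compound entry exceeds $2\Lambda-\Lambda/2$.

It follows that only seeds enter at the times $0$, $\Lambda$ and $\Lambda+2$. A mass of one enters at time zero. It exits at $\Lambda$ or $\Lambda+2$, and by (6) an equal mass enters there. This accounts for a seed mass of two, which is all there is. The list of exits follows. **End of Proof of Claim 1.**

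**Claim 2:** *If the position is not winning, then every compound placement is a rule tile whose exits are at the time of a derivable fact.*

**Proof of Claim 2:** We use induction on the first exit of the placement. Each of its two entries exceeds $3\Lambda/2$. So each is either a seed exit in $\{2\Lambda,2\Lambda+2,2\Lambda+4\}$, or an exit of a compound placement to which the induction hypothesis applies. Thus each entry is either $2\Lambda+2$ or the time of a derivable fact.

All of these times are even. So $f\ne1$, and the tile is neither the merge tile nor a shift tile. It therefore belongs to a rule $(A,B,C)$, and its entries are distinct and congruent modulo four. The time $2\Lambda+2$ is the only candidate that is not a multiple of four. Hence both entries are times of derivable facts.

By (7) these facts are $A+i$ and $B+i$ for some $i\ge0$. By Lemma 2(a) the rule is not the distinguished one. So the tile is a rule tile, and both exits are at the time of the derivable fact $C+i$. **End of Proof of Claim 2.**

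The split tile has mass one in any tiling. Claim 2 therefore shows that a tiling can exist only if the position is winning.

Now suppose that the position is winning. Let $[t]$ denote a unit mass at time $t$. We say that a family of placements *carries* a distribution $u$ to a distribution $u'$ if its entry mass minus its exit mass is $u-u'$. For a single placement, the sum of the exit times minus the sum of the entry times is the volume of the tile. So the volume used by the family is the mean of $u'$ minus the mean of $u$. By (6), we must carry $[0]$ to $[H]$ using each tile with mass one.

Place the short seed at $0$ and at $\Lambda$, and the long seed at $0$ and at $\Lambda+2$. Give each of the four placements mass $\frac12$. This uses up the seeds and carries $[0]$ to $\frac12[2\Lambda]+\frac12[2\Lambda+4]$.

Next, for each application in Lemma 2(b), place the tile of its rule at the time of its first premise with mass $y$. Let $H_1$ be the time of $G$. These placements carry the mass on to $\frac12[H_1]+\frac12[H_1+1]$.

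Also place the merge tile at $H-2$ with mass $\frac12$. This carries $\frac12[H-2]+\frac12[H-1]$ to $[H]$. It remains to close the gap.

**Claim 3:** *The unused mass can be placed so as to carry $\frac12[H_1]+\frac12[H_1+1]$ to $\frac12[H-2]+\frac12[H-1]$.*

**Proof of Claim 3:** The unused volume is

$$\Gamma=H-(H_1+\tfrac12)-\tfrac32=H-H_1-2.$$

The split and merge tiles have odd volume and all other tiles have even volume. So $H$ is even, and hence so is $\Gamma$.

The split and merge tiles each have mass $\frac12$ left. Place the merge tile so that its entries are the exits of the split tile. The pair then has the same net entries and exits as one tile $(f;a+2,a+2)$, and we treat it as such. We now have $q$ compound tiles of the form $(f;a,a)$, where $f$ and $a$ are even and $f+a<2^h$. Each has some unused mass $\rho\in[0,1]$.

For the moment, replace the $q+1$ shift tiles with parameter $D$ by a plain tile of length $D$ and mass $2q+2$. This does not change the volume. By binary expansion, any interval of even length less than $2^h$ can be covered once by plain tiles of distinct lengths, laid end to end. We use this to cover $[0,\Gamma)$ with mass one, working from left to right.

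For each compound tile lay down two blocks of length $f+a$. In each block do the following:

- Place the compound tile at the left end with mass $\rho/2$.
- Cover the first $f$ slots by plain tiles with mass $\rho/2$.
- Cover the whole block by plain tiles with mass $1-\rho$.

Every slot of the block is covered with mass one, and each plain length is used with mass at most one.

Then lay down one more block, of even length less than $2^h$ and covered by plain tiles alone. Choose its length so that the total length $\Gamma'$ of all the blocks is congruent to $\Gamma$ modulo $2^h$.

Each plain length has now been used with mass at most $2q+1$. The remaining volume $\Gamma-\Gamma'$ is therefore positive, and it is a multiple of $2^h$. Spread the remaining mass of length $D$ evenly over the placements $\Gamma',\Gamma'+D,\dots,\Gamma-D$. The resulting cover is constant on $[\Gamma',\Gamma)$, and counting volume shows that it equals one. We have carried $[0]$ to $[\Gamma]$.

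Finally, replace each placement at $s$, of mass $\mu$, by placements at $H_1+s$ and $H_1+s+1$ of mass $\mu/2$ each. The new family carries $\frac12[H_1]+\frac12[H_1+1]$ to $\frac12[H-2]+\frac12[H-1]$.

The two copies of a plain placement of length $D$ have entries at $H_1+s$ and $H_1+s+1$, and exits $D$ units later. These are exactly the entries and exits of one shift tile placed at $H_1+s$ with mass $\mu/2$. Make this substitution throughout. The total mass needed for parameter $D$ is $q+1$, and we divide it equally among the $q+1$ copies of that shift tile. **End of Proof of Claim 3.**

Every tile now has mass one and (6) holds, so we have a tiling. □

**Corollary.** *For binary data, deciding whether $V$ is at most a given integer is EXPTIME-complete. There is a constant $\delta>0$ such that no deterministic algorithm computes $V$, or even $\lceil V\rceil$, in time $O(2^{I^\delta})$, where $I$ is the input length. Both statements hold for assembly instances. They also hold for one machine and zero due dates when each component of the network is a single operation or an operation with two successors (lot splitting).*

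**Proof.** The number $V_0$ is an integer and $V\ge V_0$. So $V=V_0$ if and only if $\lceil V\rceil\le V_0$. The time bound follows from EXPTIME-hardness and the time hierarchy theorem of Hartmanis and Stearns (1965).

For lot splitting, let the operation of length $f$ precede those of lengths $a$ and $b$. Give the latter the weights $2a+f$ and $2b+f$, and give a single operation twice its length as its weight. The cost is

$$2\sum_kp_k\mathrm EC_k+\sum_{(k,l)\in\mathcal E}p_k(\mathrm EC_l-\mathrm EC_k).$$

As in Theorem 1, but without reversing time, the bound given by (4) and (5) is attained if and only if there is a tiling. □

In particular, no linear program that can be written down in polynomial time has the value $V$ on all of these instances. No method of adjusting prices, generating columns or refining a time grid can always reach $V$ in polynomial time.

## Section 5. Approximately Feasible Solutions and Their Running Time.

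We return to general instances. We may assume that $N(m)\le n$ and that there are at most $n$ machine types.

Let $S^0$ be the plan that starts every operation as early as the precedence constraints allow. Subtract its cost from all costs, from $V$ and from $L$. The cost of a plan is then $c(S)=\sum_kc_k(S_k)$, where $c_k$ is non-decreasing, integer-valued and zero at $S_k^0$.

Put $g_S(m,t)=\ell_S(m,t)-N(m)$, so that $|g_S|\le n$. Write $\lambda\cdot g$ for $\sum_{m,t}\lambda(m,t)g(m,t)$. Step functions are stored as lists of their discontinuities and values.

**Lemma 3.** *Let $U\ge1$ and $0<\delta\le1$ be rational, and let $\lambda\ge0$ be a rational step function with $\sum_{m,t}\lambda(m,t)\le U$. A plan with $c(S)+\lambda\cdot g_S\le L(\lambda)+\delta U$ can be found in time polynomial in $1/\delta$ and the length of the data.*

**Proof.** Let $P_k(s)=\sum_{t<s}\lambda(m_k,t)$. Apart from a constant, we must minimize

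$$\sum_k[c_k(S_k)+P_k(S_k+p_k)-P_k(S_k)]$$

over plans. The plan $S^0$ has value at most $nU$.

Truncate each $c_k$ at $(n+2)U$. Then round each of the three monotone functions in each term down to a multiple of $\delta U/(6n)$. Rounding changes the value of a plan by at most $\delta U/2$. A minimizer of the rounded objective is therefore within $\delta U$ of the truncated optimum. Its truncated value is at most $(n+1)U$, so none of its terms is actually truncated. Hence it is within $\delta U$ of the true optimum.

The rounded cost of each operation is a step function on $[S_k^0,T-p_k]$ with $O(n^2/\delta)$ steps, which can be located by bisection. Given a plan $S$, let $u_k$ be the left end of the step that contains $S_k$. The earliest plan $S'\ge u$ satisfies $S'\le S$, so it has the same rounded value. Each $S'_l$ equals some $u_k$ plus the length of a longest path from $k$ to $l$, possibly with $k=l$.

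Thus each operation has only polynomially many candidate start times. Introduce a zero-one variable for each statement "$S_l\ge s$" with $s$ a candidate. The objective is linear in these variables, and the constraints fix variables or are implications between them. This is a closure problem, which is solved by one minimum cut (Picard (1976)). □

**The Price Algorithm**

Input: An instance and a rational $\epsilon\in(0,1]$.

Output: Prices $\lambda^*$ and a mixture of plans.

**Step 1: Initialize.** Set $\kappa=\epsilon/(2n+2)$, $\delta=\kappa^2/4$, $\gamma=\delta/(2n)$ and $J=\lceil4n^2/\delta^2\rceil\,\lceil\log_2(nT+1)\rceil$.

**Step 2: Adjust the Prices.** Make one run for each $U=1,2,4,\dots$, ending with the first $U\ge T\sum_kw_k/\kappa$. Begin a run with $\omega=1$ on every pair $(m,t)$ and on one extra index, at which every $g_S$ is defined to be zero. Repeat the following $J$ times.

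1. Set $\pi\leftarrow\omega/\sum\omega$ and $\lambda\leftarrow U\pi$.
2. Obtain a plan $S$ from Lemma 3, and record the number $c(S)+\lambda\cdot g_S-\delta U$.
3. Multiply $\omega$ pointwise by $1+\gamma g_S/n$.

**Step 3: Select the Output.** Let $X$ be the largest recorded number and $\lambda^*$ the corresponding prices. If $X<0$, set $X=0$ and $\lambda^*=0$.

If $X\ge\kappa$, take the run with $X/\kappa\le U<2X/\kappa$. Give probability $\kappa$ to $S^0$ and divide the rest equally among the $J$ plans of that run.

If $X<\kappa$, take the run with $U=1$. Replace each of its plans of positive cost by $S^0$, and give the $J$ plans equal probabilities.

**Theorem 3.** *For every instance of (RJSP), the Price Algorithm runs in time polynomial in the input length and $1/\epsilon$. The prices $\lambda^*$ have at most $2nJ$ discontinuities. The mixture satisfies (1), has load at most $N(m)+\epsilon$ in every slot, and has cost at most $L(\lambda^*)\le V$.*

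**Proof.** Each iteration adds at most $2n$ discontinuities to $\omega$, and all numbers have polynomial length. This gives the running time. Lemma 3 and $L(0)=0$ give

$$X\le L(\lambda^*)\le V\le T\sum_kw_k.$$

So the run required in Step 3 exists.

Fix a run, with plans $S^i$, distributions $\pi^i$ and $g^i=g_{S^i}$. We use $e^{x-x^2}\le1+x\le e^x$ for $|x|\le\frac12$. Comparing the final weight of any index $\nu$ with the final total weight gives

$$\exp\Big(\frac\gamma n\sum_ig^i(\nu)-J\gamma^2\Big)\le(nT+1)\exp\Big(\frac\gamma n\sum_i\pi^i\cdot g^i\Big).$$

By the choice of $\gamma$ and $J$, the average of $g^i(\nu)$ exceeds the average of $\pi^i\cdot g^i$ by at most $\delta$.

Let $\bar c$ be the average cost of the plans of the run, and let $\Delta$ be the largest average of $g^i(\nu)$ over all indices. The extra index ensures that $\Delta\ge0$. Every recorded number is at most $X$, so

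$$\bar c+U\Delta\le X+2\delta U.\tag{8}$$

If $X\ge\kappa$, then (8) gives $\Delta\le2\kappa$ and $\bar c\le(1+\kappa)X$ for the selected run. After mixing with $S^0$, the cost is at most $(1-\kappa^2)X$. The excess load is at most $2\kappa+\kappa n\le\epsilon$.

If $X<\kappa$, then (8) with $U=1$ gives $\bar c+\Delta\le2\kappa$. Costs are non-negative integers, so at most a fraction $2\kappa$ of the plans are replaced. The cost becomes zero, and the excess load is at most $2\kappa+2\kappa n=\epsilon$. □

## Section 6. Conclusions.

With one machine and zero due dates, the Lagrangian bound is exact and easy to compute for serial routes. Once two parts may be joined, or a lot may be split in two, computing it is EXPTIME-complete, although the scheduling problem remains polynomial. The lower bound carries over to every model that contains these instances, including the full job shop model of Joneja and Roundy. Their decision to settle for approximately feasible solutions is thus justified in the worst case, and Theorem 3 shows that this weaker goal can be reached in polynomial time.

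Theorem 2 has two limitations. It depends on processing times being written in binary, since (RJSP) is polynomial in $n$ and $T$. It also concerns the exact bound. When there is no tiling, we have not shown that $V-V_0$ is more than doubly exponentially small. We do not know whether $V$ can be approximated to relative error $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.

## References

Adolphson, D. and T. C. Hu (1973). Optimal linear ordering. *SIAM J. Appl. Math.* 25, 403–423.

van den Akker, J. M., C. A. J. Hurkens and M. W. P. Savelsbergh (2000). Time-indexed formulations for machine scheduling problems: column generation. *INFORMS J. Comput.* 12, 111–124.

Arora, S., E. Hazan and S. Kale (2012). The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing* 8, 121–164.

Chang, G. J. and J. Edmonds (1985). The poset scheduling problem. *Order* 2, 113–118.

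Christofides, N., R. Alvarez-Valdes and J. M. Tamarit (1987). Project scheduling with resource constraints: a branch and bound approach. *European J. Oper. Res.* 29, 262–273.

Dyer, M. E. and L. A. Wolsey (1990). Formulating the single machine sequencing problem with release dates as a mixed integer program. *Discrete Appl. Math.* 26, 255–270.

Fisher, M. L. (1973). Optimal solution of scheduling problems using Lagrange multipliers: Part I. *Oper. Res.* 21, 1114–1127.

Goemans, M. X., M. Queyranne, A. S. Schulz, M. Skutella and Y. Wang (2002). Single machine scheduling with release dates. *SIAM J. Discrete Math.* 15, 165–192.

Hall, L. A., A. S. Schulz, D. B. Shmoys and J. Wein (1997). Scheduling to minimize average completion time: off-line and on-line approximation algorithms. *Math. Oper. Res.* 22, 513–544.

Hartmanis, J. and R. E. Stearns (1965). On the computational complexity of algorithms. *Trans. Amer. Math. Soc.* 117, 285–306.

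Horn, W. A. (1972). Single-machine job sequencing with treelike precedence ordering and linear delay penalties. *SIAM J. Appl. Math.* 23, 189–202.

Joneja, D. and R. Roundy. A continuous-time network flow problem arising from machine scheduling: an algorithm. Technical report, Cornell University.

Jurdziński, M., F. Laroussinie and J. Sproston (2008). Model checking probabilistic timed automata with one or two clocks. *Logical Methods in Computer Science* 4(3).

Lawler, E. L. (1978). Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Ann. Discrete Math.* 2, 75–90.

Möhring, R. H., A. S. Schulz, F. Stork and M. Uetz (2003). Solving project scheduling problems by minimum cut computations. *Management Sci.* 49, 330–350.

Orlin, J. B. (1985). The complexity of dynamic/periodic languages and optimization problems. Sloan Working Paper 1679-85, MIT.

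Papadimitriou, C. H. and M. Yannakakis (1986). A note on succinct representations of graphs. *Information and Control* 71, 181–185.

Picard, J.-C. (1976). Maximal closure of a graph and applications to combinatorial problems. *Management Sci.* 22, 1268–1272.

Plotkin, S. A., D. B. Shmoys and É. Tardos (1995). Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.* 20, 257–301.

Průša, D. and T. Werner (2019). Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. *SIAM J. Optim.* 29, 1745–1771.

Queyranne, M. (1993). Structure of a simple scheduling polyhedron. *Math. Programming* 58, 263–285.

Roundy, R. O., W. L. Maxwell, Y. T. Herer, S. R. Tayur and A. W. Getzler (1991). A price-directed approach to real-time scheduling of production operations. *IIE Transactions* 23, 149–160.

Smith, W. E. (1956). Various optimizers for single-stage production. *Naval Res. Logist. Quart.* 3, 59–66.

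## Appendix: From Countdown Games to Rules

**Proof of Lemma 2.** Let $(\sigma_0,x_0)$ be the given position. The first types are $1$, $2$ and $3$. They are followed by two types, $\sigma$ and $\bar\sigma$, for each state $\sigma$. Further types are numbered in the order in which they are introduced. In each rule the premises are understood to be listed in order of their codes. There are three groups of rules.

*Group 1.* From $(1,0)$ and $(2,0)$ derive $(3,0)$. From the same premises derive $(\sigma,0)$, and also $(\bar\sigma,0)$, for each state $\sigma$.

*Group 2.* Consider a state $\sigma$ and a duration $e$ of some move from $\sigma$. Let $\alpha_1<\dots<\alpha_u$ list the types $\sigma'$ and $\bar\sigma'$ for all moves $(\sigma,e,\sigma')$, so that $u\ge2$. Put $\beta_1=\alpha_1$ and introduce new types $\beta_2,\dots,\beta_{u-1}$.

- For $2\le i<u$, derive $(\beta_i,0)$ from $(\beta_{i-1},0)$ and $(\alpha_i,0)$.
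- From $(\beta_{u-1},0)$ and $(\alpha_u,0)$ derive $(\sigma,e)$, and also $(\bar\sigma,e)$.

*Group 3.* Let $r_0$ be the number of types so far, and let $K$ be the least integer with $2^K\ge r_0(x_0+1)$. Put $\gamma_0=\sigma_0$ and introduce new types $\gamma_1,\dots,\gamma_K$. For $1\le i\le K$, derive $(\gamma_i,x_0)$ from $(3,0)$ and $(\gamma_{i-1},x_0)$. The last of these is the distinguished rule, so $G=(\gamma_K,x_0)$.

In every rule the premises have different types, the first premise has level zero, and the conclusion has the largest code. The construction takes polynomial time.

Types $1$, $2$ and $3$ are derivable only at level zero. So the rules of Groups 1 and 3 can have derivable premises only with shift zero. By induction on $x$, each of $(\sigma,x)$ and $(\bar\sigma,x)$ is derivable if and only if the position $(\sigma,x)$ is winning. Hence the distinguished rule has an application with derivable premises if and only if $(\sigma_0,x_0)$ is winning. This proves (a).

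For (b), suppose that the position is winning. For each derivable fact other than an axiom, fix one application that derives it from derivable premises. Start a random walk at $G$. At each step move to one of the two premises of the fixed application, each with probability $\frac12$, and stop at an axiom. Codes decrease along the walk, so it ends and visits no fact twice.

Let $\phi(F)$ be the probability that the walk visits $F$. Give the application fixed for $F$ the weight $\phi(F)/2$. Then the distinguished rule has weight $\frac12$. The amount added to a fact $F$ that is not an axiom is $\phi(F)$. The amount removed from a fact $F\ne G$ is also $\phi(F)$, and nothing is removed from $G$. The axioms occur as premises only together, so each is visited with probability $\frac12$. This gives the required net changes.

It remains to bound the total weight of each rule. The rule for $(3,0)$ and each rule of Group 3 is used for only one fact, so its weight is at most $\frac12$. Every other rule concludes facts that the walk can visit only by passing through $(\sigma_0,x_0)$, which happens with probability $2^{-K}$. There are at most $r_0(x_0+1)$ such facts. The total weight of such a rule is therefore at most $\frac12r_0(x_0+1)2^{-K}\le\frac12$. □
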